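# The Best Trigonometric Basis for Series Regression With an Application to Automatic Basis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a function $\mu$ on $[0,\pi]$ is observed, with uncorrelated errors of common variance, at $n$ quantiles of a smooth positive density. The sine, cosine and periodic systems belong to a continuum of orthonormal bases whose members solve equations $\varphi''=-\nu\varphi$. All but at most two members of such a basis are ordinary sinusoids. We determine the least integrated mean squared error that a truncated series estimator can have in any of these bases. If $\mu$ has four square integrable derivatives, is nonzero at one or both endpoints, and satisfies $\int\mu\mu^{(4)}\ne\int(\mu'')^2$, this error is asymptotic to an explicit multiple of $n^{-7/8}$. The cosine series gives $n^{-3/4}$ in general. The exceptional smooth functions are also treated. Nonrandom weighting of the terms cannot improve the rate.

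For independent errors with known variance and bounded fourth moments, minimizing Mallows' criterion over the basis and the number of terms attains both the rate and the constant. No penalty is needed for the search over bases.

**Keywords:** Nonparametric regression; Boundary bias; Self-adjoint boundary conditions; Oracle inequality

## 1. Introduction

The accuracy of a trigonometric series (TS) estimator is usually decided at the ends of the interval. Eubank, Hart and Speckman (1987), building on the work of Hall (1981, 1983) on densities, compared three such estimators. For a smooth regression function that satisfies no boundary conditions, they found the rate $n^{-1/2}$ for the sine and periodic systems and $n^{-3/4}$ for the cosine system. The same advantage of cosines underlies the expansions of Iserles and Nørsett (2008).

Faster rates have since been obtained by assuming boundary conditions (e.g., Green, Balakrishnan and Tibshirani 2021) or by adding polynomial terms (Eubank and Speckman 1990, Efromovich 1999). In approximation theory they are also obtained by giving up orthogonality (Huybrechs 2010). For an orthonormal series of sinusoids alone, with no boundary conditions on the function, we know of no rate better than $n^{-3/4}$. Yet there are many other orthonormal bases of sinusoids. In this paper we ask how well the best of them can do, and whether the data can find it.

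The observations are

$$y_r=\mu(t_r)+\epsilon_r,\qquad r=1,\ldots,n, \tag{1.1}$$

where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. The design satisfies $\int_0^{t_r}p=(r-1)/n$ for a positive, continuously differentiable density $p$ on $[0,\pi]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of real $L_2[0,\pi]$, and $H^s$ for the Sobolev space of integer order $s$.

Call a nonzero real function $\varphi$ a *sinusoid* if $\varphi''=-\nu\varphi$ for some real $\nu$. A *trigonometric basis* $\Phi=\{\varphi_j\}$ is any orthonormal basis of $L_2[0,\pi]$ made of sinusoids. Lemma 1 shows that its members can be numbered so that $\nu_1\le\nu_2\le\cdots$, as we always do, and that $\nu_3\ge1$. Thus only the first two can be linear or hyperbolic. With $s_0=0$, $s_r=(t_r+t_{r+1})/2$ and $s_n=\pi$, define

$$\mu_{\lambda\Phi}=\sum_{j=1}^{\lambda}\hat\beta_j\varphi_j,\qquad \hat\beta_j=\sum_{r=1}^n y_r\int_{s_{r-1}}^{s_r}\varphi_j(t)\,dt. \tag{1.2}$$

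The integrated mean squared error (IMSE) of an estimator $\tilde\mu$ is $R(\tilde\mu)=E\|\tilde\mu-\mu\|^2$. The quantity we seek is

$$R_n^*(\mu)=\inf_{\Phi,\lambda}R(\mu_{\lambda\Phi}). \tag{1.3}$$

In Section 2 we give an IMSE formula that holds uniformly over all trigonometric bases, and then minimize it. For $\mu\in H^4$ whose boundary values satisfy two nondegeneracy conditions, the result is an explicit multiple of $n^{-7/8}$. For every infinitely differentiable $\mu$, we either find the exact asymptotic value of (1.3) or show that it is $O(n^{-1+\varepsilon})$ for all $\varepsilon>0$. Methods that add polynomials can be faster than $n^{-7/8}$, and our lower bounds show that a change of basis cannot match them in general. Section 3 concerns weighted means, and bases in which every frequency is real. In Section 4 the basis is selected from the data. Section 5 contains the proofs.

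Several of our tools have earlier sources. The link between orthogonal exponentials and self-adjoint operators is in Fuglede (1974). The symplectic description of boundary conditions is classical (see Everitt and Markus 1999), as is the description of the nonnegative ones (Krein 1947). Matching a boundary condition to the function being expanded is a known device in scattering calculations (see Barrett, Robson and Tobocman 1983). For Dirichlet and Neumann conditions, sum rules like the one behind Lemma 2 hold in every dimension (Han, Hassell, Hezari and Zelditch 2015). Lemma 4 uses the low rank approximation of Cauchy-like matrices (see Beckermann and Townsend 2017).

## 2. Trigonometric Bases and Their Series Estimators

For $f\in H^2$ define the boundary vector $\Gamma f=(a,b)\in\mathbb R^2\times\mathbb R^2$ by $a=(f(0),f(\pi))$ and $b=(-f'(0),f'(\pi))$. Put $[(a,b),(\tilde a,\tilde b)]=b\cdot\tilde a-a\cdot\tilde b$. Integration by parts gives

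$$\langle f'',g\rangle-\langle f,g''\rangle=[\Gamma f,\Gamma g]. \tag{2.1}$$

A subspace of $\mathbb R^4$ on which this form vanishes is *isotropic*. A two dimensional isotropic subspace is a *Lagrangian plane*, and every isotropic subspace lies in one.

By Lemma 1, the vectors $\Gamma\varphi_j$ of a trigonometric basis span a Lagrangian plane $L$, and every such plane occurs. The cosine system has $L=\{b=0\}$ and the sine system has $L=\{a=0\}$. The planes form a three dimensional family. Those of the form $\{b=Aa\}$, with $A$ symmetric, are dense in it, and diagonal matrices give the Robin conditions.

For $x\ge1$ let

$$|(a,b)|_x^2=|a|^2+x^{-2}|b|^2.$$

Write $(\cdot,\cdot)_x$ for the corresponding inner product and $d_x(v,L)$ for the corresponding distance from $v$ to $L$. Given an integer $K\ge0$ and $\mu\in H^{2K+2}$, set

$$v_i=\Gamma\mu^{(2i)},\qquad v(x)=\sum_{i=0}^K(-1)^ix^{-2i}v_i,\qquad B_\lambda(L)=\frac2\pi\int_\lambda^\infty\frac{d_x(v(x),L)^2}{x^2}\,dx. \tag{2.2}$$

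Finally, let $P_{\lambda\Phi}$ be the orthogonal projection onto the span of $\varphi_1,\ldots,\varphi_\lambda$, and let

$$\tau=\sigma^2(n\pi)^{-1}\int_0^\pi[p(t)]^{-1}dt.$$

**Theorem 1.** *Let $\mu\in H^{2K+2}$. Uniformly over all trigonometric bases and all $\lambda\le\sqrt n$,*

$$R(\mu_{\lambda\Phi})=\tau\lambda+\|\mu-P_{\lambda\Phi}\mu\|^2+O(n^{-1}\log n). \tag{2.3}$$

*As $\lambda\to\infty$, with constants that depend only on $K$,*

$$\|\mu-P_{\lambda\Phi}\mu\|=\{1+O(\lambda^{-1})\}B_\lambda(L)^{1/2}+O\big(\lambda^{-2K-2}\|\mu^{(2K+2)}\|\big). \tag{2.4}$$

For $K=0$, the sine and cosine systems give

$$B_\lambda=\frac{2[\mu(0)^2+\mu(\pi)^2]}{\pi\lambda}\qquad\text{and}\qquad B_\lambda=\frac{2[\mu'(0)^2+\mu'(\pi)^2]}{3\pi\lambda^3},$$

respectively. These are the squared biases found by Eubank, Hart and Speckman (1987). The uniformity in Theorem 1 allows us to minimize over bases, which will have to vary with $\lambda$. The minimum is governed by

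$$W=W(\mu)=\int_0^\pi\{\mu\mu^{(4)}-(\mu'')^2\}\,dt=(\mu\mu'''-\mu'\mu'')\Big|_0^\pi=[v_1,v_0]. \tag{2.5}$$

**Theorem 2.** *Let $\mu\in H^4$ and $W\ne0$. If $\mu(0)$ and $\mu(\pi)$ are not both zero, then*

$$R_n^*(\mu)\sim\frac87\left\{\frac{8W^2}{25\pi[\mu(0)^2+\mu(\pi)^2]}\right\}^{1/8}\tau^{7/8}. \tag{2.6}$$

*If $\mu(0)=\mu(\pi)=0$, then*

$$R_n^*(\mu)\sim\frac65\left\{\frac{8W^2}{9\pi[\mu'(0)^2+\mu'(\pi)^2]}\right\}^{1/6}\tau^{5/6}. \tag{2.7}$$

For example, (2.6) applies to $t^2$ and (2.7) to $t(\pi-t)$, with $W=-4\pi$ in both cases.

The gain over cosines arises because the single vector $v_0$ always lies in a Lagrangian plane. Every smooth function therefore satisfies the boundary conditions of some trigonometric basis. The gain stops because $W(f)=0$ for every finite sum $f$ of orthogonal sinusoids, so the boundary derivatives of $f$ cannot all be close to those of $\mu$.

It is not optimal to make $\mu$ satisfy the boundary conditions exactly. The proof shows that, in case (2.6), requiring $v_0\in L$ multiplies the best asymptotic squared bias by $25/4$.

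We turn to the general case, which includes $W=0$. Suppose that, for some $k\ge1$,

$$\mu\in H^{2k+2},\qquad V=\operatorname{span}(v_0,\ldots,v_{k-1})\text{ is isotropic},\qquad [v_k,\cdot]\not\equiv0\text{ on }V. \tag{2.8}$$

Put $m=4k+1$ if $[v_k,v]\neq0$ for some $v\in V$ of the form $(0,b)$, and $m=4k+3$ otherwise. Let $q\in\{1,2\}$ be the dimension of $V$. Let $i_1<\cdots<i_q$ be the indices at which the span of $v_0,\ldots,v_i$ increases, for $i<k$. Applying the Gram–Schmidt process to $v_{i_1},\ldots,v_{i_q}$ in $(\cdot,\cdot)_x$ gives orthonormal vectors $e_1(x),\ldots,e_q(x)$. Define

$$w_l=\lim_{x\to\infty}x^{(m-4k-3)/2}[v_k,e_l(x)],\qquad C(\mu)=\frac{2}{\pi m}\sum_{l=1}^qw_l^2\prod_{h=1}^l\left\{\frac{2(k-i_h)}{m-2(k-i_h)}\right\}^2. \tag{2.9}$$

**Theorem 3.** *Under (2.8) the limits in (2.9) exist, $C(\mu)>0$, and*

$$\inf_\Phi\|\mu-P_{\lambda\Phi}\mu\|^2\sim C(\mu)\lambda^{-m},\qquad R_n^*(\mu)\sim\Big(1+\frac1m\Big)\{mC(\mu)\}^{1/(m+1)}\tau^{m/(m+1)}. \tag{2.10}$$

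*If $\mu\in C^\infty[0,\pi]$ satisfies (2.8) for no $k$, then $R_n^*(\mu)=O(n^{-1+\varepsilon})$ for every $\varepsilon>0$.*

By Hermite interpolation, every odd $m\ge5$ occurs for some polynomial $\mu$. The possible rates under (2.8) are thus $n^{-5/6},n^{-7/8},n^{-9/10},\ldots$

## 3. Weighted Means and Real Frequencies

One might try to improve these rates by taking Cesàro means, by tapering in another way, or by keeping terms other than the first $\lambda$. The next result rules this out when the weights are nonrandom. The basis and the weights may depend on both $n$ and $\mu$.

**Theorem 4.** *Assume (2.8). There is a constant $c>0$ for which the following hold.*

*i) For all large $n$, every trigonometric basis, and all nonrandom real weights $\alpha_j$ of which finitely many are nonzero,*

$$R\Big(\sum_j\alpha_j\hat\beta_j\varphi_j\Big)\ge cn^{-m/(m+1)}.$$

*ii) If $f$ is a linear combination of $N\ge1$ mutually orthogonal sinusoids, then $\|\mu-f\|^2\ge cN^{-m}$.*

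Part (ii) measures the cost of orthogonality. Without that requirement, analytic functions can be approximated by $N$ sinusoids at an exponential rate (Huybrechs 2010).

We next exclude the two exceptional basis functions. Say that $\Phi$ has *real frequencies* if every member has the form $A\cos(\omega t+\theta)$ with $\omega$ real. Let $R_n^+(\mu)$ be the infimum (1.3) restricted to such bases, and put

$$D=\mu(\pi)\mu'(\pi)-\mu(0)\mu'(0)-\pi^{-1}[\mu(\pi)-\mu(0)]^2.$$

**Theorem 5.** *Let $\mu\in H^4$. If $D<0$, then $R_n^+(\mu)=O(n^{-7/8})$, and this order is exact when $W\ne0$. If $D>0$, then*

$$R_n^+(\mu)\sim\frac43\left\{\frac{2D^2}{\pi[\mu(0)^2+\mu(\pi)^2]}\right\}^{1/4}\tau^{3/4}. \tag{3.1}$$

For $\mu(t)=t^2$ we have $D=\pi^3$, so no basis with real frequencies improves on the cosine rate. Allowing up to two exceptional members changes that rate to $n^{-7/8}$.

## 4. An Application to Automatic Basis Selection

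The best basis depends on unknown boundary derivatives. We now show that they need not be estimated separately. Treating $\tau$ as known, consider the criterion of Mallows (1973),

$$T(\Phi,\lambda)=2\tau\lambda-\sum_{j=1}^\lambda\hat\beta_j^2. \tag{4.1}$$

Let $(\hat\Phi,\hat\lambda)$ be any measurable choice that comes within $1/n$ of the infimum of $T$ over all trigonometric bases and all $\lambda\le\sqrt n$. Such a choice exists because the finite rank projections form a separable set. Put $\hat\mu=\mu_{\hat\lambda\hat\Phi}$.

For a single basis, the efficiency of this criterion is familiar from Shibata (1981) and Li (1987). For selecting arbitrary terms from a finite library of bases, Donoho and Johnstone (1994) use a larger penalty and lose a logarithmic factor. Our library is uncountable, but its members are close enough to one another that (4.1) needs no modification.

**Theorem 6.** *Suppose that the errors in (1.1) are independent with uniformly bounded fourth moments. Let $\mu$ range over a bounded subset of $H^1$. For each $\eta\in(0,1)$ there is a constant $C$ such that, for all $n\ge2$,*

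$$R(\hat\mu)\le(1+\eta)R_n^*(\mu)+Cn^{-1}\log^3n, \tag{4.2}$$

$$E\inf_{\Phi,\lambda}\|\mu_{\lambda\Phi}-\mu\|^2\ge(1-\eta)R_n^*(\mu)-Cn^{-1}\log^3n. \tag{4.3}$$

Hence $R(\hat\mu)\sim R_n^*(\mu)$ under (2.8), and the one estimator $\hat\mu$ attains the constants in Theorems 2 and 3. By (4.3), no choice of $(\Phi,\lambda)$ is asymptotically better, even one made with knowledge of both $\mu$ and the data.

**Corollary.** *Let the errors be as in Theorem 6, and let $\mathcal F_s$ be a ball about zero in $H^s$, $s\ge1$.*

*i) The supremum of $R(\hat\mu)$ over $\mathcal F_s$ is $O(n^{-2/3})$ for $s=1$, $O(n^{-4/5})$ for $s=2$, and $O(n^{-5/6})$ for $s\ge3$.*

*ii) For no $s$ does any rule for choosing $(\Phi,\lambda)$ have maximum risk $o(n^{-5/6})$ over $\mathcal F_s$.*

*iii) For some $c>0$, all large $n$ and every $\Phi$, $\ \sup_{\mu\in\mathcal F_s}\inf_\lambda R(\mu_{\lambda\Phi})\ge cn^{-3/4}$.*

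Part (iii) shows that no basis chosen in advance has a better worst case rate than $n^{-3/4}$. By part (i), choosing the basis from the data gives the usual rate $n^{-4/5}$ for twice differentiable functions. This holds on the whole interval, without boundary conditions or added terms.

## 5. Proofs of Theorems

Three lemmas are needed for Sections 2 and 3. Throughout, $c$ and $C$ denote positive constants that do not depend on the basis. Let $Y$ be the step function equal to $y_r$ on $I_r=(s_{r-1},s_r]$, and put $g=EY$ and $Z=Y-g$. Then

$$\mu_{\lambda\Phi}=P_{\lambda\Phi}Y,\qquad |I_r|\le C/n,\qquad \|g-\mu\|\le C\|\mu'\|/n. \tag{5.1}$$

**Lemma 1.** *Every orthonormal set of sinusoids is contained in a trigonometric basis. The boundary vectors of a trigonometric basis span a Lagrangian plane, and every Lagrangian plane arises in this way. The $\nu_j$ can be arranged in nondecreasing order, and then $\nu_j\le j^2\le\nu_{j+2}$ for $j\ge1$.*

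*Proof.* For orthonormal sinusoids, (2.1) gives $[\Gamma\varphi_i,\Gamma\varphi_j]=(\nu_j-\nu_i)\langle\varphi_i,\varphi_j\rangle=0$. Their boundary vectors therefore lie in a Lagrangian plane $L$.

For any such plane, $-f''=\nu f$, $\Gamma f\in L$ is a regular self-adjoint boundary problem. It has a complete orthonormal set of eigenfunctions, and its eigenvalues have no finite limit point (Coddington and Levinson 1955, Chapter 7). The eigenfunctions can be taken real, and any orthonormal set of them can be completed to a basis of eigenfunctions.

If $f\in H^2$ and $\Gamma f\in L$, then (2.1) gives

$$\langle f'',\varphi_j\rangle=-\nu_j\langle f,\varphi_j\rangle,\qquad -\langle f,f''\rangle=\sum_j\nu_j\langle f,\varphi_j\rangle^2. \tag{5.2}$$

The expansion of $f$ thus converges in $H^2$, so the $\Gamma\varphi_j$ span $L$.

The span of any $j+2$ basis functions contains a $j$ dimensional space of functions vanishing at both endpoints. On that space $-\langle f,f''\rangle=\|f'\|^2$. Some nonzero member is orthogonal to $\sin t,\ldots,\sin(j-1)t$, and hence has $\|f'\|^2\ge j^2\|f\|^2$. The largest of any $j+2$ eigenvalues is therefore at least $j^2$. This gives the ordering and the inequality $\nu_{j+2}\ge j^2$.

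Finally, approximate $\sin t,\ldots,\sin jt$ in $H^1$ by smooth functions with compact support in $(0,\pi)$. The min-max principle and (5.2) give $\nu_j\le j^2$. ∎

In the coordinates $(a,b/x)$, let $J$ be the isometry $(\xi,\xi')\mapsto(-\xi',\xi)$. Then $J^2=-I$ and $[v,z]=x(v,Jz)_x$. The orthogonal complement of a Lagrangian plane $L$ is consequently $JL$, and

$$x\,d_x(v,L)=\max_{0\ne z\in L}\frac{|[v,z]|}{|z|_x}. \tag{5.3}$$

We write $d_x(v)$ for $d_x(v,L)$ when the plane is understood. Note that $(x/x')d_x\le d_{x'}\le d_x$ for $x\le x'$.

For $j\ge3$, Lemma 1 allows us to write

$$\varphi_j(t)=A_j\cos(\omega_jt+\theta_j),\qquad j-2\le\omega_j\le j,\qquad A_j^2=2/\pi+O(1/j). \tag{5.4}$$

**Lemma 2.** *For all $\lambda$ above an absolute constant, the integers in $(\lambda,2\lambda]$ can be divided into pairs $\{j,j+1\}$ and at most $C$ single indices, so that for every pair and every $v\in\mathbb R^4$*

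$$[v,\Gamma\varphi_j]^2+[v,\Gamma\varphi_{j+1}]^2=\{4/\pi+O(1/j)\}\,j^2d_j(v)^2. \tag{5.5}$$

*All constants are absolute.*

*Proof.* Let $j\le i\le l\le j+2$. Put $\delta=\omega_l-\omega_i$ and $\alpha=\delta\pi/2+\theta_l-\theta_i$. Direct calculation from (5.4) gives

$$(\Gamma\varphi_i,\Gamma\varphi_l)_j=2A_iA_l\cos(\delta\pi/2)\cos\alpha+O(1/j),$$

$$\langle\varphi_i,\varphi_l\rangle=A_iA_l\,\delta^{-1}\sin(\delta\pi/2)\cos\alpha+O(1/j),$$

with the limiting value at $\delta=0$. In particular $|\Gamma\varphi_i|_j^2=4/\pi+O(1/j)$. If $i\neq l$ and $\delta<2$, orthogonality and the bound $\delta^{-1}\sin(\delta\pi/2)\ge c(2-\delta)$ give

$$|(\Gamma\varphi_i,\Gamma\varphi_l)_j|\le\frac{C}{j(2-\delta)}. \tag{5.6}$$

The three vectors $\Gamma\varphi_j,\Gamma\varphi_{j+1},\Gamma\varphi_{j+2}$ lie in a plane, so their Gram matrix cannot be strictly diagonally dominant. By (5.6), the numbers $\rho_j=\omega_{j+2}-\omega_j-2$ must therefore satisfy $\rho_j\ge-C/j$. Their sum over $(\lambda,2\lambda]$ telescopes and is at most 4 by (5.4). Hence

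$$\sum_{\lambda<j\le2\lambda}|\rho_j|\le C.$$

Now pass through $(\lambda,2\lambda]$ from left to right. Pair the first unused index $j$ with $j+1$ if $\delta_j=\omega_{j+1}-\omega_j\le3/2$, and otherwise leave it single. The last index may also be left over. If $j<j'<2\lambda$ are successive single indices, then $j'-j$ is odd and

$$1<(\delta_j-1)+(\delta_{j'}-1)=\sum_{i=j}^{j'-1}(-1)^{i-j}\rho_i.$$

The number of single indices is therefore bounded.

For each pair, (5.6) shows that $\Gamma\varphi_j$ and $\Gamma\varphi_{j+1}$ form a basis of $L$ whose Gram matrix in $(\cdot,\cdot)_j$ is $(4/\pi)I+O(1/j)$. Equation (5.5) now follows from (5.3). ∎

**Lemma 3.** *Uniformly in $\Phi$ and $j\le2\sqrt n$, $\ \operatorname{var}\hat\beta_j=\tau+O(1/(nj))$.*

*Proof.* We have $\operatorname{var}\hat\beta_j=\sigma^2\sum_r(\int_{I_r}\varphi_j)^2\le C/n$, which suffices for $j\le2$. Let $j\ge3$. By Poincaré's inequality,

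$$0\le|I_r|\int_{I_r}\varphi_j^2-\Big(\int_{I_r}\varphi_j\Big)^2\le|I_r|^3\int_{I_r}(\varphi_j')^2.$$

Also $|I_r|=1/(np(t))+O(n^{-2})$ for $t\in I_r$ and $1<r<n$, while the two end cells contribute $O(n^{-2})$ to the variance. Thus

$$\operatorname{var}\hat\beta_j=\sigma^2n^{-1}\int_0^\pi\varphi_j^2/p+O(n^{-2}+j^2n^{-3}).$$

By (5.4) and an integration by parts, $\int\varphi_j^2/p=\pi^{-1}\int1/p+O(1/j)$. ∎

**Proof of Theorem 1.** With $P=P_{\lambda\Phi}$,

$$R(\mu_{\lambda\Phi})=\|\mu-P\mu\|^2+\|P(g-\mu)\|^2+\sum_{j\le\lambda}\operatorname{var}\hat\beta_j.$$

So (2.3) follows from (5.1) and Lemma 3.

Let $\beta_j=\langle\mu,\varphi_j\rangle$. By (2.1), $\nu_j\beta_j=[v_0,\Gamma\varphi_j]-\langle\mu'',\varphi_j\rangle$. Iterating gives, for $j\ge3$,

$$\beta_j=\gamma_j+(-\nu_j)^{-K-1}\langle\mu^{(2K+2)},\varphi_j\rangle,\qquad \gamma_j=\omega_j^{-2}[v(\omega_j),\Gamma\varphi_j]. \tag{5.7}$$

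By Bessel's inequality, the differences $\beta_j-\gamma_j$ account for the last term of (2.4). To treat the $\gamma_j$, put

$$S_\lambda=\sum_{i=0}^K\lambda^{-4i-1}d_\lambda(v_i)^2.$$

For $\lambda/2\le x\le3\lambda$ we have $d_\lambda(v(x))\le C(\lambda S_\lambda)^{1/2}$ and $d_\lambda(v'(x))\le C(S_\lambda/\lambda)^{1/2}$. The first bound and (5.3) give

$$\gamma_j^2\le CS_\lambda/\lambda,\qquad \lambda<j\le2\lambda. \tag{5.8}$$

Let $\{j,j+1\}$ be a pair from Lemma 2 and let $|x-j|\le1$. By both bounds, replacing $\omega_j$ and $\omega_{j+1}$ by $x$ in (5.7) changes $\gamma_j$ and $\gamma_{j+1}$ by $O(\lambda^{-3/2}S_\lambda^{1/2})$. Hence (5.5) gives

$$\gamma_j^2+\gamma_{j+1}^2=(4/\pi)x^{-2}d_x(v(x))^2+O(S_\lambda/\lambda^2).$$

Average this over $x\in[j-1,j+1]$ and sum over the pairs. The single indices, and the unit intervals left uncovered, contribute $O(S_\lambda/\lambda)$. We obtain

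$$\sum_{\lambda<j\le2\lambda}\gamma_j^2=\frac2\pi\int_\lambda^{2\lambda}x^{-2}d_x(v(x))^2dx+O(S_\lambda/\lambda). \tag{5.9}$$

The integral in (5.9) lies between $cS_\lambda$ and $CS_\lambda$. Indeed, $d_x$ is comparable to $d_\lambda$ on this range, $d_\lambda$ is a Euclidean norm on $\mathbb R^4/L$, and the functions $u^{-2i}$, $0\le i\le K$, are linearly independent on $[1,2]$.

Since $S_{2\lambda}\le S_\lambda/2$, summing (5.9) over dyadic blocks gives

$$cS_\lambda\le B_\lambda(L)\le CS_\lambda,\qquad \sum_{j>\lambda}\gamma_j^2=\{1+O(1/\lambda)\}B_\lambda(L). \tag{5.10}$$

This proves (2.4). ∎

**Proofs of Theorems 2 and 3.** Assume (2.8) and take $K=k$. The main task is to show that

$$\lambda^m\inf_LB_\lambda(L)\to C(\mu). \tag{5.11}$$

*The limits $w_l$.* Let $V_0=\{(a,b)\in V:a=0\}$, and let $V_1$ be its Euclidean orthogonal complement in $V$. These spaces are orthogonal in every $(\cdot,\cdot)_x$. On $V_0$ we have $|v|_x=|b|/x$, and on $V_1$ the norm $|v|_x$ tends to the norm $|a|$.

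Write $e_l(x)=e_l^1+xe_l^0$ with $e_l^1\in V_1$ and $e_l^0\in V_0$. Both components converge as $x\to\infty$, and exactly one has limit zero. This is clear if $V=V_0$ or $V=V_1$. If both spaces are lines, then $e_1^1=0$ when $v_{i_1}\in V_0$ and $e_1^0\to0$ otherwise. By orthogonality, $e_2$ then behaves in the opposite way.

Put $\chi_l=1$ if $e_l^0\to0$, and $\chi_l=0$ otherwise. The nonzero limits of the components form bases of $V_1$ and $V_0$. If $m=4k+1$, then $w_l=\lim[v_k,e_l^0]$. If $m=4k+3$, then $[v_k,\cdot]$ vanishes on $V_0$ and $w_l=\lim[v_k,e_l^1]$. In both cases the $w_l$ exist and are not all zero, and

$$w_l\ne0\quad\text{implies}\quad m=4k+1+2\chi_l. \tag{5.12}$$

*An expansion.* From now on $e_l=e_l(\lambda)$, and $J$ refers to $x=\lambda$. Put

$$\{v,z\}=[v,z]/\lambda=(v,Jz)_\lambda,\qquad \delta=\lambda^{(1-m)/2},\qquad F_l=(-1)^{i_l}\lambda^{-2i_l}(v_{i_l},e_l)_\lambda.$$

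The number $(v_{i_l},e_l)_\lambda$ is the distance from $v_{i_l}$ to the span of its predecessors, so it lies between $c/\lambda$ and $C$. It follows that

$$\delta\le\lambda^{-2k}\le C|F_q|/\lambda,\qquad\text{and}\qquad |F_2|\le C|F_1|/\lambda\ \text{ if }q=2. \tag{5.13}$$

Since $(v_i,e_h)_\lambda=0$ for $i<i_h$, we also have, uniformly for $u\ge1$,

$$v(u\lambda)=\sum_{h=1}^qF_h\big(u^{-2i_h}+O(1/\lambda)\big)e_h+(-1)^k(u\lambda)^{-2k}v_k. \tag{5.14}$$

Suppose that planes $L=L_\lambda$ contain vectors $z_1,\ldots,z_q$ with

$$|z_l-e_l|_\lambda\le C\delta/|F_l|. \tag{5.15}$$

Set $c_{hl}=\delta^{-1}F_h\{e_h,z_l\}$. Because $L$ and $V$ are isotropic,

$$\{e_h,z_l\}=\{e_h-z_h,z_l\}=\{e_h,z_l-e_l\}.$$

The first equality shows that the $c_{hl}$ are bounded. The second shows that $c_{21}\to0$ when $q=2$. By (5.13) and (5.15) we also have $\delta^{-1}\lambda^{-2k}\{v_k,z_l\}\to w_l$. Thus (5.14) gives, uniformly for $u\ge1$,

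$$\delta^{-1}\{v(u\lambda),z_l\}=G_l(u)+o(1),\qquad G_l(u)=\sum_{h\le l}c_{hl}u^{-2i_h}+(-1)^kw_lu^{-2k}. \tag{5.16}$$

In the coordinates $(a,b/\lambda)$, the $z_l$ tend to orthonormal vectors. The limit has the form $(\xi,0)$ when $\chi_l=1$ and $(0,\xi)$ when $\chi_l=0$. The Gram matrix of the $z_l$ in $(\cdot,\cdot)_{u\lambda}$ therefore tends to $\operatorname{diag}(u^{2\chi_l-2})$. By (5.3), uniformly for $u$ in bounded subsets of $[1,\infty)$,

$$\delta^{-2}d_{u\lambda}(v(u\lambda))^2\ge\sum_{l=1}^qu^{-2\chi_l}G_l(u)^2+o(1), \tag{5.17}$$

with equality if $q=2$. Also, by a change of variable,

$$\lambda^mB_\lambda(L)=\frac2\pi\int_1^\infty u^{-2}\delta^{-2}d_{u\lambda}(v(u\lambda))^2du. \tag{5.18}$$

For distinct exponents above $1/2$, Cauchy's determinant shows that the squared distance in $L_2(1,\infty)$ from $u^{-\alpha}$ to the span of the $u^{-\alpha_h}$ is

$$\frac1{2\alpha-1}\prod_h\left(\frac{\alpha-\alpha_h}{\alpha+\alpha_h-1}\right)^2.$$

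Take $\alpha=2k+1+\chi_l$ and $\alpha_h=2i_h+1+\chi_l$, and use (5.12). We find

$$\min_{(c_{hl})}\ \frac2\pi\sum_{l=1}^q\int_1^\infty u^{-2-2\chi_l}G_l(u)^2du=C(\mu). \tag{5.19}$$

*The lower bound.* It suffices to consider planes with $B_\lambda(L)\le C\lambda^{-m}$. For these, (5.10) gives $\lambda^{-2i}d_\lambda(v_i)\le C\delta$ for $i\le k$. Hence $|F_1|d_\lambda(e_1)\le C\delta$. If $q=2$, then also

$$|F_2|d_\lambda(e_2)\le\lambda^{-2i_2}\big(d_\lambda(v_{i_2})+Cd_\lambda(e_1)\big)\le C\delta.$$

The projections $z_l$ of the $e_l$ onto $L$ thus satisfy (5.15). Insert (5.17) into (5.18) over a range $1\le u\le U$ and minimize over the $c_{hl}$. Let $\lambda\to\infty$ and then $U\to\infty$. The Gram matrices of the powers converge, so the minima converge to (5.19). The lower limit in (5.11) is therefore at least $C(\mu)$.

*The upper bound.* Take the minimizing $c_{hl}$ in (5.19). Let $(E_{hl})$ be the symmetric matrix with $E_{hl}=\delta c_{hl}/F_h$ for $h\le l$, and put

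$$z_l=e_l-\sum_hE_{hl}Je_h.$$

Then (5.15) holds, $\{e_h,z_l\}=E_{hl}$, and $\{z_h,z_l\}=E_{hl}-E_{lh}=0$. If $q=2$, let $L$ be the span of $z_1$ and $z_2$.

If $q=1$, let $L$ be a Lagrangian plane containing $z_1$ and $v_k-\{v_k,z_1\}Jz_1/|z_1|_\lambda^2$. This is possible because the form vanishes on these two vectors. Since $e_1$ lies in the span of $z_1$ and $Jz_1$, we have

$$v(x)-\{v(x),z_1\}Jz_1/|z_1|_\lambda^2\in L.$$

Also $|Jz_1|_{u\lambda}\to u^{-\chi_1}$. Equality therefore holds in (5.17) in this case too.

In both cases (5.16) gives $d_{u\lambda}(v(u\lambda))\le d_\lambda(v(u\lambda))\le C\delta$ for all $u\ge1$. Dominated convergence in (5.18) completes the proof of (5.11).

*Conclusion.* Since $\lambda^{-2k-2}=o(\lambda^{-m/2})$, the first part of (2.10) follows from (2.4). The second follows from (2.3) by minimizing $\tau\lambda+C(\mu)\lambda^{-m}$. Bounded $\lambda$ can be ignored because the squared bias is nonincreasing in $\lambda$. Values $\lambda>\sqrt n$ can be ignored because their variance is at least $cn^{-1/2}$.

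If $\mu\in C^\infty$ satisfies (2.8) for no $k$, all the $v_i$ lie in one Lagrangian plane. For that plane $B_\lambda=0$ for every $K$, and Theorem 1 gives the last assertion of Theorem 3.

Theorem 2 is the case $k=q=1$, $i_1=0$. Write $v_0=(a,b)$. If $a\ne0$, then $m=7$ and $C(\mu)=8W^2/(175\pi|a|^2)$. If $a=0$, then $m=5$ and $C(\mu)=8W^2/(45\pi|b|^2)$. Requiring $v_0\in L$ amounts to taking $c_{11}=0$, which removes the product in (2.9). This justifies the remark after Theorem 2. ∎

**Proof of Theorem 4.** Take $K=k$ and $\lambda$ large. By (5.10) and (5.11), $S_\lambda\ge c\lambda^{-m}$ for every basis. The sum in (5.9) is at least $cS_\lambda$, and its terms obey (5.8). So at least $c\lambda$ indices in $(\lambda,2\lambda]$ have $\gamma_j^2\ge c\lambda^{-m-1}$.

By (5.7),

$$\sum_{j>\lambda}(\beta_j-\gamma_j)^2\le C\lambda^{-4k-4}\le C\lambda^{-m-1}.$$

Only a bounded number of those indices can therefore have $|\beta_j|<|\gamma_j|/2$. After reducing $c$,

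$$\#\{j\in(\lambda,2\lambda]:\beta_j^2\ge c\lambda^{-m-1}\}\ge c\lambda. \tag{5.20}$$

For (i), let $\lambda=\lceil n^{1/(m+1)}\rceil$ and consider an index counted in (5.20). For large $n$ it has $\beta_j^2\ge c/n$, $|E\hat\beta_j|\le2|\beta_j|$ and $\operatorname{var}\hat\beta_j\ge c/n$, by (5.1) and Lemma 3. If $|\alpha_j|\ge1/4$, the variance of $\alpha_j\hat\beta_j$ is at least $c/n$. Otherwise its squared bias is at least $\beta_j^2/4$. Summing gives a risk of at least $c\lambda/n$.

For (ii), normalize the $N$ sinusoids and extend them to a trigonometric basis by Lemma 1. Apply (5.20) with $\lambda$ a large fixed multiple of $N$. At least $N$ of the counted indices are absent from $f$, and the bound follows. ∎

**Proof of Theorem 5.** Let $M$ be the symmetric matrix with $a\cdot Ma=(a_2-a_1)^2/\pi$, and put $D(a,b)=a\cdot b-a\cdot Ma$. Then $D=D(v_0)$. For $f\in H^2$,

$$-\langle f,f''\rangle=\int_0^\pi\left(f'-\frac{f(\pi)-f(0)}\pi\right)^2dt-D(\Gamma f).$$

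For a prescribed $\Gamma f$, the integral can be made arbitrarily small by modifying a linear function near the endpoints. By (5.2), a basis with real frequencies therefore has $D(\cdot)\le0$ on $L$. Conversely, if $D(\cdot)<0$ on $L\setminus\{0\}$, then taking $f=\varphi_j$ shows that every $\nu_j$ is positive.

Every vector $(a,b)$ with $D(a,b)<0$ lies in a plane of the latter kind. To see this, put $\xi=Ma-b$, so that $\xi\cdot a>0$, and let $\xi_\perp$ be a unit vector orthogonal to $a$. The matrix

$$N=\xi\xi^{\mathsf T}/(\xi\cdot a)+\xi_\perp\xi_\perp^{\mathsf T}$$

is positive definite and satisfies $Na=\xi$. The graph of $M-N$ is the required plane.

If $D<0$, apply this construction to $v_0$. Because the plane is a graph, $d_x(v_1)=O(1/x)$. Theorem 1 with $K=1$ gives a squared bias of $O(\lambda^{-7})$, and hence a risk of $O(n^{-7/8})$. Since $D<0$ forces $(\mu(0),\mu(\pi))\neq0$, the order is exact for $W\neq0$ by (2.6).

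Now let $D>0$, write $v_0=(a,b)$, and take $K=0$. For any $\theta>D/|a|^2$, the construction applies to $(a,b-\theta a)$. It gives a plane with $d_x(v_0)\le\theta|a|/x$.

In the other direction, suppose that $z=(\tilde a,\tilde b)$ satisfies $D(z)\le0$ and $x|z-v_0|_x\le D/|a|$. Then $\tilde a=a+O(1/x)$ and $\tilde b$ is bounded, so

$$0\ge D(z)=D+a\cdot(\tilde b-b)+O(1/x).$$

It follows that $x\,d_x(v_0)\ge D/|a|-O(1/x)$, uniformly over bases with real frequencies. By Theorem 1, the least squared bias is asymptotic to $2D^2/(3\pi|a|^2\lambda^3)$. Minimizing over $\lambda$ as before gives (3.1). ∎

Two more lemmas are needed for Section 4. Let $\psi_\kappa$, $\kappa\ge0$, be the normalized cosines, and let $Q_\lambda$ be the projection onto the span of $\psi_0,\ldots,\psi_{\lambda-1}$. Write $\bar Q=Q_{n^3}$. The first lemma shows that a change of basis acts almost entirely within one small subspace.

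**Lemma 4.** *For $n\ge2$ and $\lambda\le\sqrt n$ there is a subspace $H_\lambda$ of the range of $\bar Q$, of dimension at most $C\log^2n$, whose orthogonal projection $\Pi_\lambda$ satisfies*

$$\|(\bar Q-\Pi_\lambda)(P_{\lambda\Phi}-Q_\lambda)\|\le1/n$$

*in operator norm, for every trigonometric basis $\Phi$.*

*Proof.* The matrix $U_{\kappa j}=\langle\psi_\kappa,\varphi_j\rangle$ is orthogonal. For $\kappa\ge1$, (2.1) gives

$$(\kappa^2-\nu_j)U_{\kappa j}=(2/\pi)^{1/2}\big((-1)^\kappa\varphi_j'(\pi)-\varphi_j'(0)\big), \tag{5.21}$$

which depends on $\kappa$ only through its parity. If $f=\sum f_j\varphi_j$, the coefficient of $\psi_\kappa$ in $(P_{\lambda\Phi}-Q_\lambda)f$ is

$$\sum_{j\le\lambda}U_{\kappa j}f_j\quad(\kappa\ge\lambda),\qquad\qquad-\sum_{j>\lambda}U_{\kappa j}f_j\quad(\kappa<\lambda).$$

By Lemma 1, $\nu_j\le\lambda^2$ in the first sum. If $\lambda\ge2$, then $\nu_j\ge(\lambda-1)^2$ in the second.

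Divide the indices $\lambda<\kappa<n^3$ into blocks on which $2^i\le\kappa^2-\lambda^2<2^{i+1}$. Divide the indices $1\le\kappa<\lambda-1$ in the same way according to $(\lambda-1)^2-\kappa^2$. There are $O(\log n)$ blocks. For each block there are numbers $x_0$ and $h>0$ such that $|\kappa^2-x_0|\le h$ on the block and $|\nu_j-x_0|\ge3h$ for all $j$ in the relevant sum.

Put $\varrho=(\kappa^2-x_0)/(\nu_j-x_0)$. For any integer $N\ge1$,

$$U_{\kappa j}=-\frac{(\kappa^2-\nu_j)U_{\kappa j}}{\nu_j-x_0}(1+\varrho+\cdots+\varrho^{N-1})+\varrho^NU_{\kappa j}.$$

By (5.21), for each parity of $\kappa$ the first term is a polynomial in $\kappa^2$ of degree less than $N$. The second term is a submatrix of $U$ multiplied on each side by a diagonal matrix, and it has norm at most $3^{-N}$.

Let $H_\lambda$ be spanned by $\psi_0,\psi_{\lambda-1},\psi_\lambda$ and by the sums $\sum\kappa^{2l}\psi_\kappa$, $0\le l<N$, taken over one parity class of one block. This space does not depend on $\Phi$ and has dimension $O(N\log n)$. The norm to be bounded is $O(3^{-N}\log n)$. Take $N$ to be a sufficiently large multiple of $\log n$. ∎

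**Lemma 5.** *Under the conditions of Theorem 6, for each $\eta\in(0,1)$ there is a random variable $\Delta\ge0$ with $E\Delta\le C_\eta n^{-1}\log^3n$ for which the following holds. For all $\Phi$ and all $\lambda\le\sqrt n$, with $P=P_{\lambda\Phi}$ and $e=g-Pg$,*

$$\big|\|PZ\|^2-\tau\lambda\big|\le\eta\tau\lambda+\Delta,\qquad 2|\langle e,Z\rangle|\le\eta(\|e\|^2+\tau\lambda)+\Delta. \tag{5.22}$$

*Proof.* Put $\zeta=\|Z\|/n+\|(I-\bar Q)Z\|$. Since $E\|Z\|^2=\pi\sigma^2$ and $|\int_{I_r}\psi_\kappa|\le C/\kappa$, we have $E\zeta^2\le C/n^2$. Let $X_\lambda$ be the squared norm of the projection of $Z$ onto the span of $H_\lambda$ and $\bar Q(I-Q_\lambda)g$.

Taking adjoints in Lemma 4 gives $\|(P-Q_\lambda)(I-\Pi_\lambda)Z\|\le\zeta$. As $\|P-Q_\lambda\|\le1$, it follows that

$$\big|\|PZ\|^2-\|Q_\lambda Z\|^2\big|\le X_\lambda+2\zeta\|Z\|.$$

Lemma 4 also shows that $\bar Qe=\bar Q(I-Q_\lambda)g-\bar Q(P-Q_\lambda)g$ lies within $\|g\|/n$ of the space defining $X_\lambda$. Therefore

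$$2|\langle e,Z\rangle|\le2\|e\|X_\lambda^{1/2}+2\zeta\|g\|\le\eta\|e\|^2+X_\lambda/\eta+2\zeta\|g\|.$$

Thus (5.22) holds with $\Delta=\Delta_1+\Delta_2+2\zeta(\|Z\|+\|g\|)$, where

$$\Delta_1=\max_{\lambda\le\sqrt n}\Big(\frac{X_\lambda}{\eta}-\frac{\eta\tau\lambda}2\Big)_+,\qquad \Delta_2=\max_{\lambda\le\sqrt n}\Big(\big|\|Q_\lambda Z\|^2-\tau\lambda\big|-\frac{\eta\tau\lambda}2\Big)_+.$$

The last term of $\Delta$ has expectation $O(1/n)$.

The squared norm of the projection of $Z$ onto a fixed space of dimension $N$ is a quadratic form in the errors. Its matrix has rank at most $N$ and norm at most $C/n$. Its mean is therefore at most $CN/n$. By independence and the fourth moment bound, its variance is at most $CN/n^2$. The inequality $E(|X|-t)_+\le EX^2/(4t)$, applied to the centered $X_\lambda$, now gives

$$E\Delta_1\le C_\eta n^{-1}\log^2n\,\Big(1+\sum_{\lambda\le\sqrt n}\lambda^{-1}\Big)\le C_\eta n^{-1}\log^3n.$$

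For $\Delta_2$, put $A(x)=\|Q_{\lfloor x\rfloor}Z\|^2$ for $1\le x\le2\sqrt n$. Lemma 3 gives $EA(x)=\tau x+O(n^{-1}\log n)$. At each of the $O_\eta(\log n)$ points $x=(1+\eta/8)^i$, the same inequality gives

$$E\big(|A(x)-EA(x)|-\eta\tau x/8\big)_+\le C_\eta/n.$$

Since $A$ is nondecreasing, its value at $\lambda$ lies between its values at the neighboring grid points. Hence $E\Delta_2\le C_\eta n^{-1}\log n$. ∎

**Proof of Theorem 6.** We may assume that $\eta<1/4$ and, by enlarging $C$, that $n$ is large. In the notation of Lemma 5 put $\rho(\Phi,\lambda)=\|e\|^2+\tau\lambda$, and let $\rho^*$ be its infimum over all $\Phi$ and $\lambda\le\sqrt n$. We have

$$T(\Phi,\lambda)+\|Y\|^2-\|Z\|^2=\|e\|^2+2\langle e,Z\rangle-\|PZ\|^2+2\tau\lambda,$$

$$\|PY-g\|^2=\|e\|^2+\|PZ\|^2.$$

By (5.22), the first quantity is within $2\eta\rho+2\Delta$ of $\rho$, and the second is within $\eta\rho+\Delta$ of $\rho$. The definition of $(\hat\Phi,\hat\lambda)$ therefore gives

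$$(1-2\eta)\rho(\hat\Phi,\hat\lambda)\le(1+2\eta)\rho^*+4\Delta+1/n.$$

Consequently

$$\|\hat\mu-g\|^2\le(1+C\eta)\rho^*+C(\Delta+1/n), \tag{5.23}$$

with $C$ absolute. For every $\Phi$ and $\lambda\le\sqrt n$ we also have

$$\|\mu_{\lambda\Phi}-g\|^2\ge(1-\eta)\rho^*-\Delta. \tag{5.24}$$

If $\lambda>\sqrt n$, the left side of (5.24) is at least

$$\|P_{\lfloor\sqrt n\rfloor\Phi}Z\|^2\ge(1-\eta)\tau\lfloor\sqrt n\rfloor-\Delta.$$

The bound $\|\mu-Q_\lambda\mu\|\le\|\mu'\|/\lambda$ shows that $\rho^*=O(n^{-2/3})$. Thus (5.24) holds for every $\lambda$.

By (5.1), replacing $g$ by $\mu$ in these squared norms costs a factor $1\pm\eta$ and a term $O_\eta(n^{-2})$. Applying the two-sided bounds to nonrandom $(\Phi,\lambda)$ gives

$$|R_n^*(\mu)-\rho^*|\le C\eta\rho^*+C_\eta n^{-1}\log^3n.$$

Take the infimum in (5.24), take expectations in (5.23) and (5.24), and rescale $\eta$. This proves (4.2) and (4.3). ∎

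**Proof of the Corollary.** For (i) it suffices, by (4.2), to bound $R_n^*(\mu)$. The proof of (2.3) is uniform over bounded subsets of $H^1$. For $s=1$ use the cosine basis.

For $s\ge2$ choose $L$ to contain $\Gamma\mu$. Then $\beta_j=-\nu_j^{-1}\langle\mu'',\varphi_j\rangle$ for $j\ge3$. For $\lambda\ge2$ the squared bias is therefore at most $(\lambda-1)^{-4}\|\mu''\|^2$. If $s\ge3$, an integration by parts using (5.4) gives $|\langle\mu'',\varphi_j\rangle|\le C/j$, and the squared bias is $O(\lambda^{-5})$. Minimizing over $\lambda$ proves (i).

For (ii), apply (2.7) and (4.3) to a small multiple of $t(\pi-t)$.

For (iii), let $v$ be a Euclidean unit vector orthogonal to $L$. There is a cubic $\mu\in\mathcal F_s$ with $\Gamma\mu=cv$, where $c>0$ does not depend on $L$. For this function $d_\lambda(v_0)\ge c/\lambda$, so $S_\lambda\ge c^2\lambda^{-3}$. Use (2.4) and (5.10) with $K=1$, noting that $\mu^{(4)}=0$. The squared bias is at least a constant multiple of $\lambda^{-3}$, and minimizing over $\lambda$ as before completes the proof. ∎

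## References

Barrett, R. F., Robson, B. A. and Tobocman, W. (1983). Calculable methods for many-body scattering. *Rev. Modern Phys.* 55, 155–243.

Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 1227–1248.

Coddington, E. A. and Levinson, N. (1955). *Theory of Ordinary Differential Equations*. McGraw-Hill, New York.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal denoising in an orthonormal basis chosen from a library of bases. *C. R. Acad. Sci. Paris Sér. I* 319, 1317–1322.

Efromovich, S. (1999). *Nonparametric Curve Estimation*. Springer, New York.

Eubank, R. L., Hart, J. D. and Speckman, P. (1987). Trigonometric series regression estimators with an application to partially linear models. Technical Report SMU/DS/TR/210, Southern Methodist University.

Eubank, R. L. and Speckman, P. (1990). Curve fitting by polynomial-trigonometric regression. *Biometrika* 77, 1–9.

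Everitt, W. N. and Markus, L. (1999). *Boundary Value Problems and Symplectic Algebra for Ordinary Differential and Quasi-Differential Operators*. American Mathematical Society, Providence.

Fuglede, B. (1974). Commuting self-adjoint partial differential operators and a group theoretic problem. *J. Funct. Anal.* 16, 101–121.

Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

Hall, P. (1981). On trigonometric series estimates of densities. *Ann. Statist.* 9, 683–685.

Hall, P. (1983). Measuring the efficiency of trigonometric series estimates of a density. *J. Multivariate Anal.* 13, 234–256.

Han, X., Hassell, A., Hezari, H. and Zelditch, S. (2015). Completeness of boundary traces of eigenfunctions. *Proc. London Math. Soc.* 111, 749–773.

Huybrechs, D. (2010). On the Fourier extension of nonperiodic functions. *SIAM J. Numer. Anal.* 47, 4326–4355.

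Iserles, A. and Nørsett, S. P. (2008). From high oscillation to rapid approximation I: modified Fourier expansions. *IMA J. Numer. Anal.* 28, 862–887.

Krein, M. G. (1947). The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. *Mat. Sbornik* 20, 431–495.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15, 958–975.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15, 661–675.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika* 68, 45–54.
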